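\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}{\overset{\triangle}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\conv}{conv}

\title{Optimally Stable Min-Max Optimization with Application to the Moving Bounding Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far an approximate solution of a min-max problem has to move when the data are perturbed. For the maximum of $n$ functions that are $\alpha$-strongly convex on $\RR^d$, we show that the best Lipschitz constant of a solution with optimality gap $\delta$ is $\Theta(\sqrt{\min\{d,\log n\}/(\alpha\delta)})$ in the worst case. In high dimension, the minimizer of the LogSumExp smoothing is asymptotically within a factor of two of the best possible rule. We then turn to the minimal bounding sphere of $n\geq3$ points moving with at most unit velocity in dimension $d\geq2$. For every $0<\eps\leq1$, the least velocity of a $(1+\eps)$-approximate center that is a function of the current positions is
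\[
\Theta\left(1+(1-\eps)\sqrt{\min\{d,\log n\}/\eps}\right),
\]
whereas the earlier lower bound was the planar $\Omega(1/\sqrt{\eps})$. For $\eps\leq1/2$, the same order holds for unlabeled sets under the Hausdorff distance. This uses a Gaussian variant of LogSumExp whose minimizer interpolates between the Steiner point and the exact center.
\end{abstract}

\section{Introduction}
Min-max problems in facility location, clustering and resource allocation are often posed on data that are noisy or changing. A useful solution should then be accurate and should also change little when the data change little. Exact solutions fail the second requirement. For example, the center of the minimal bounding sphere can move arbitrarily faster than the points it encloses \cite{Bereg}.

A standard way to solve such problems is to smooth the max operator \cite{Nesterov}. Gokcesu, Gokcesu and Kozat \cite{Gokcesu} apply the LogSumExp smoothing to $n$ smooth, strongly convex functions with bounded gradients, and reach an optimality gap of $\delta$ in $O(\sqrt{\log n/\delta}\,\log(1/\delta))$ iterations. There, as in the faster methods of \cite{Allen,Carmon}, accuracy is given up in exchange for running time. We ask how much stability the smoothed minimizer gains in the same exchange, and whether any other approximate solution could gain more.

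The smoothing itself is known to be nearly optimal. Epasto et al.\ \cite{Epasto} find the trade-off between the accuracy and the Lipschitz constant of soft-max weights, and Samakhoana and Grimmer \cite{Samakhoana} show that no convex smoothing of the maximum is much better than LogSumExp in the infinity norm. These bounds do not answer our question, since an approximate minimizer need not come from a smoothing or from any weights. We prove a lower bound for all rules, regardless of their form or cost. It shows that $\sqrt{\log n/\delta}$, the order in the iteration count of \cite{Gokcesu}, is also the unavoidable sensitivity in high dimension.

For the minimal bounding sphere, stability has been studied under the name of mobile facility location. Bereg, Bhattacharya, Kirkpatrick and Segal \cite{Bereg} show that, in the plane, a velocity of order $1/\sqrt\eps$ is necessary and sufficient to maintain a $(1+\eps)$-approximation, where the facility may use its past positions. Durocher and Kirkpatrick \cite{Durocher} consider functions of the current positions, as we do, and show that the planar Steiner center has velocity $4/\pi$ and approximation factor about $1.115$. In $\RR^d$, the Steiner point is the most stable selection from convex bodies, with a Lipschitz constant of order $\sqrt d$ \cite{Yost}. The exact center is H\"older continuous with exponent $1/2$; see \cite{Alimov} for a survey of exact and approximate centers.

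To our knowledge, the optimal velocity as a function of $n$, $d$ and $\eps$ has not been determined before. We find it up to absolute constants. In particular, although any one of the points is a $2$-approximate center of velocity $1$, no factor below $2$ is possible with a velocity independent of $n$ and $d$. We do not find the exact leading constants, but for large $n$, high dimension and high accuracy we locate them within a factor of two.

We first formulate and solve the general problem (Theorem~\ref{thm:general}). We then treat the bounding sphere for labeled points (Theorems~\ref{thm:sphere} and~\ref{thm:constant}) and for unlabeled sets (Theorem~\ref{thm:sets}).

\subsection{Problem Description for the Stable Min-Max Optimization}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in our results are absolute. Let $f_1,\dots,f_n$ be twice continuously differentiable on $\RR^d$, with $\nabla^2f_i\succeq\alpha I$ for some $\alpha>0$. We perturb their values by a vector of offsets $h\in\RR^n$, which gives the target
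\[
f^h(x)\define\max_{1\leq i\leq n}\,\big(f_i(x)+h_i\big).
\]

\begin{definition}
A \emph{$\delta$-optimal rule} is a map $X:\RR^n\to\RR^d$ with $f^h(X(h))\leq\min f^h+\delta$ for all $h$. Its \emph{sensitivity} is its Lipschitz constant from $\|\cdot\|_\infty$ to $\|\cdot\|$. We write $\Lambda(n,d,\alpha,\delta)$ for the supremum, over the families $f_1,\dots,f_n$, of the infimum of the sensitivities of their $\delta$-optimal rules.
\end{definition}

A rule may be tailored to the family, and it only has to cope with offsets. Both choices strengthen the lower bound. The upper bound for the smoothed minimizer also covers changes in the gradients.

\section{Sensitivity of the Smooth Approximation}
For $f=\max_if_i$ and a smoothing parameter $s>0$, we use the substitute function and the probability vector of \cite{Gokcesu},
\[
g_s(x)\define\frac1s\log\sum_{i=1}^ne^{sf_i(x)},\qquad
p_i(x)\define\frac{e^{sf_i(x)}}{\sum_je^{sf_j(x)}}.
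\]
Writing $\E_p$, $\Var_p$ and $\Cov_p$ for moments over an index $i$ drawn from $p$, we have the standard relations
\begin{equation}\label{eq:lse}
f\leq g_s\leq f+\frac{\log n}{s},\qquad
\nabla g_s=\E_p[\nabla f_i],\qquad
\nabla^2g_s=\E_p[\nabla^2f_i]+s\Cov_p(\nabla f_i).
\end{equation}
Hence $g_s$ has a unique minimizer $x_s$, whose optimality gap for $f$ is at most $(\log n)/s$.

\subsection{The Motion of the Smoothed Minimizer}
The weights $p_i$ can respond to a perturbation at a rate of order $s$. The following lemma shows that the minimizer responds only at a rate of order $\sqrt s$.

\begin{lemma}\label{lem:motion}
Let $f_i(x,t)$ be twice continuously differentiable on $\RR^d\times[0,1]$ with $\nabla_x^2f_i\succeq\alpha I$, and let a dot denote the derivative in $t$. Then $x_s(t)$ is continuously differentiable. If $\Var_p(\dot f_i)\leq a_0^2$ and $\|\E_p[\nabla\dot f_i]\|\leq a_1$ at $(x_s(t),t)$, where $a_0,a_1\geq0$, then
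\[
\|\dot x_s(t)\|\leq\frac{a_1}{\alpha}+\frac{a_0}{2}\sqrt{\frac s\alpha}.
\]
\end{lemma}
\begin{proof}
Differentiability follows from \eqref{eq:lse} and the implicit function theorem. Put $Z_i=\ip{\nabla f_i}{\dot x_s}$. Differentiating the identity $\E_p[\nabla f_i]=0$ along $x_s(t)$ gives
\[
\E_p[\nabla^2f_i]\,\dot x_s+\E_p[\nabla\dot f_i]+s\Cov_p(\nabla f_i,\,Z_i+\dot f_i)=0.
\]
We take the inner product with $\dot x_s$ and use
\[
\Cov_p(Z_i,Z_i+\dot f_i)=\Var_p\big(Z_i+\tfrac12\dot f_i\big)-\tfrac14\Var_p(\dot f_i)\geq-\tfrac14a_0^2.
\]
This yields $\alpha\|\dot x_s\|^2\leq a_1\|\dot x_s\|+sa_0^2/4$, which implies the bound.
\end{proof}

\begin{corollary}\label{cor:lse}
Let $n\geq2$ and $s=(\log n)/\delta$. If two families satisfy $|f_i-\tilde f_i|\leq a_0$ and $\|\nabla f_i-\nabla\tilde f_i\|\leq a_1$ everywhere, then their smoothed minimizers have optimality gaps at most $\delta$ and satisfy
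\[
\|x_s-\tilde x_s\|\leq\frac{a_1}{\alpha}+\frac{a_0}{2}\sqrt{\frac{\log n}{\alpha\delta}}.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:motion} to $(1-t)f_i+t\tilde f_i$ and integrate over $t$.
\end{proof}

\subsection{An Alternative in Low Dimension}
When $d<\log n$, we use the Steiner point of a sublevel set instead. This is a familiar device; see, e.g., \cite{Sellke}. Let $\xi$ be a standard Gaussian vector in $\RR^d$ and let $D_H$ be the Hausdorff distance. For a nonempty compact set $K$, put $H_K(\xi)\define\max_{x\in K}\ip{\xi}{x}$. The Steiner point of a compact convex set is $\St(K)\define\E[\xi H_K(\xi)]$. We recall its classical properties.

\begin{lemma}\label{lem:steiner}
For nonempty compact convex sets $K,K'\subset\RR^d$, we have $\St(K)\in K$ and $\|\St(K)-\St(K')\|\leq\sqrt d\,D_H(K,K')$.
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $\St(K)=\E[\nabla H_K(\xi)]$, and $\nabla H_K\in K$ almost everywhere. Next, $|H_K(\xi)-H_{K'}(\xi)|\leq\|\xi\|D_H(K,K')$. The bound follows because $\E\big[|\ip{e}{\xi}|\,\|\xi\|\big]\leq\sqrt d$ for every unit vector $e$.
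\end{proof}

\begin{corollary}\label{cor:steiner}
Every family has a $\delta$-optimal rule of sensitivity at most $\sqrt{8d/(\alpha\delta)}$.
\end{corollary}
\begin{proof}
Let $K(h)=\{x:f^h(x)\leq\min f^h+\delta\}$ and $X(h)=\St(K(h))$. Let $\eta=\|h-h'\|_\infty$. A point $x\in K(h)\setminus K(h')$ has a gap of $\delta+\Delta$ for $f^{h'}$, with $0<\Delta\leq2\eta$. By strong convexity, it is within $\sqrt{2(\delta+\Delta)/\alpha}$ of the minimizer of $f^{h'}$. Moving the fraction $\Delta/(\delta+\Delta)$ of the way to that minimizer brings it into $K(h')$. By symmetry, $D_H(K(h),K(h'))\leq2\eta\sqrt{2/(\alpha\delta)}$, and Lemma~\ref{lem:steiner} applies.
\end{proof}

In the next section, we show that no rule improves on the better of these two by more than a constant factor.

\section{Optimality of the Smooth Approximation}
\subsection{An Inequality on the Hypercube}
Let $Q_k\define\{-1/\sqrt k,1/\sqrt k\}^k$, a set of $2^k$ unit vectors. We call $u,u'\in Q_k$ \emph{neighbors} if they differ in one coordinate. In that case,
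\begin{equation}\label{eq:flip}
|\ip{v}{u}-\ip{v}{u'}|=\frac2k\qquad\text{for every }v\in Q_k.
\end{equation}
In all our lower bounds, $u\in Q_k$ indexes the instance and $v\in Q_k$ indexes the component, which depends on $u$ only through $\ip uv$. Neighboring instances then differ at the order $1/k$. The next lemma, a first-moment form of Enflo's comparison between the edges and diagonals of a cube \cite{Enflo}, forces their solutions to differ at the order $1/\sqrt k$.

\begin{lemma}\label{lem:cube}
If $y:Q_k\to\RR^k$ satisfies $\ip{y(u)}{u}\geq\mu$ for all $u$, then $\|y(u)-y(u')\|\geq2\mu/\sqrt k$ for some neighbors $u,u'$.
\end{lemma}
\begin{proof}
Let $u$ be uniform on $Q_k$ and let $u^{(j)}$ be $u$ with its $j$th sign flipped. Since $u^{(j)}$ is also uniform,
\[
\mu\leq\sum_{j=1}^k\E[u_jy_j(u)]
=\frac12\sum_{j=1}^k\E\big[u_j\big(y_j(u)-y_j(u^{(j)})\big)\big]
\leq\frac{\sqrt k}{2}\max_{u,j}\|y(u)-y(u^{(j)})\|.\qedhere
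\]
\end{proof}

\subsection{Sensitivity Result}
\begin{theorem}\label{thm:general}
For $n\geq2$, $d\geq1$ and $k=\min\{d,\lfloor\log_2n\rfloor\}$,
\[
\frac3{10}\sqrt{\frac{k}{2\alpha\delta}}\ \leq\ \Lambda(n,d,\alpha,\delta)\ \leq\ \min\left\{\frac12\sqrt{\frac{\log n}{\alpha\delta}},\ \sqrt{\frac{8d}{\alpha\delta}}\right\}.
\]
If $n$ is a power of two and $d\geq\log_2n$, the lower bound exceeds $\frac14\sqrt{\log n/(\alpha\delta)}$, so the smoothed minimizer is optimal within a factor of two.
\end{theorem}
\begin{proof}
The upper bounds are Corollary~\ref{cor:lse} with $a_1=0$ and Corollary~\ref{cor:steiner}. For the lower bound, we regard $\RR^k$ as a subspace of $\RR^d$ and put $\rho=\sqrt{2\delta/\alpha}$. For $u,v\in Q_k$, let
\[
f_v(x)=\frac\alpha2\|x-2\rho v\|^2,\qquad h^u_v=\frac52\alpha\rho^2\ip uv.
\]
If $n>2^k$, we repeat a component together with its offset. Expanding the square,
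\[
\frac2\alpha\big(f_v(x)+h_v^u\big)=\|x\|^2+4\rho^2+4\rho\ip{v}{\tfrac54\rho u-x}.
\]
At $x=\frac54\rho u$, this equals $(\frac{25}{16}+4)\rho^2$ for every $v$. For $v=u$ and any $x$, it equals $\|x-2\rho u\|^2+5\rho^2$. Since $2\delta/\alpha=\rho^2$, every $\delta$-optimal rule satisfies
\[
\|X(h^u)-2\rho u\|^2\leq\tfrac{25}{16}\rho^2,\qquad\text{and hence}\qquad\ip{X(h^u)}{u}\geq\tfrac34\rho.
\]
Lemma~\ref{lem:cube}, applied to the first $k$ coordinates of $X(h^u)$, gives neighbors with $\|X(h^u)-X(h^{u'})\|\geq3\rho/(2\sqrt k)$. By \eqref{eq:flip}, $\|h^u-h^{u'}\|_\infty=5\alpha\rho^2/k$. The ratio is $3\sqrt k/(10\alpha\rho)$, as claimed. The last statement follows from $0.3/\sqrt{2\log2}>0.254$.
\end{proof}

The components in this proof have Hessian $\alpha I$, and their gradients have norm $O(\sqrt{\alpha\delta})$ at all $\delta$-optimal points. The lower bound therefore persists under the smoothness and bounded gradient assumptions of \cite{Gokcesu}.

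\section{Stable $(1+\eps)$-Approximation for the Minimal Bounding Sphere}\label{sec:sphere}
For a tuple $B=(b_1,\dots,b_n)$ of points in $\RR^d$, let
\[
f_B(x)\define\max_{1\leq i\leq n}\|x-b_i\|^2.
\]
The minimal bounding sphere has center $x^*(B)=\arg\min f_B$ and radius $R(B)=\sqrt{\min f_B}$. We measure perturbations by $D_\infty(B,B')\define\max_i\|b_i-b_i'\|$, which is at least the Hausdorff distance between the underlying sets.

\begin{definition}
A \emph{$(1+\eps)$-center} is a map $c:(\RR^d)^n\to\RR^d$ with $\sqrt{f_B(c(B))}\leq(1+\eps)R(B)$ for all $B$. Its \emph{velocity} is its Lipschitz constant for $D_\infty$. We write $V(n,d,\eps)$ for the infimum of the velocities of all $(1+\eps)$-centers.
\end{definition}

The exact center has velocity $1$ if $n\leq2$ or $d=1$, and $c(B)=b_1$ is a $2$-center of velocity $1$. From now on, we therefore assume $n\geq3$, $d\geq2$ and $0<\eps\leq1$. We put
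\[
m\define\min\{d,\log n\},\qquad\rho\define\sqrt{2\eps+\eps^2}\leq\sqrt{3\eps}.
\]
Both $\sqrt{f_B(x)}$ and $R(B)$ are $1$-Lipschitz in $B$ for $D_H$, and $R$ is a convex function of the tuple. Strong convexity gives
\begin{equation}\label{eq:growth}
\|x-x^*(B)\|^2\leq f_B(x)-R(B)^2,
\end{equation}
so every $(1+\eps)$-center lies within $\rho R(B)$ of $x^*(B)$.

\subsection{Velocity Upper Bounds}
A multiplicative guarantee requires a smoothing parameter that varies with the size of $B$. The following lemma allows us to hold the size fixed. We will also use it for sets in Section~\ref{sec:sets}.

\begin{lemma}\label{lem:scale}
Let $D$ be $D_\infty$ on tuples, or $D_H$ on sets of at most $n$ points. Let $\ell(B)$ be translation invariant, positively homogeneous and $2$-Lipschitz for $D$, with $R\leq\ell\leq2R$. Let $c$ be a $(1+\eps)$-center that commutes with translations and dilations. If $L\geq1$ and
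\[
\|c(B)-c(B')\|\leq L\,D(B,B')\qquad\text{whenever }\ell(B)=\ell(B')=1,
\]
then $c$ is $(3L+4)$-Lipschitz for $D$.
\end{lemma}
\begin{proof}
By dilation, the displayed bound holds whenever $\ell(B)=\ell(B')>0$. It also holds when both values are zero, since each configuration is then a single point, which $c$ must return.

Now let $\ell(B)>\ell(B')$, $\eta=D(B,B')$ and $\lambda=\ell(B')/\ell(B)$. We translate both configurations so that $x^*(B)=0$. We have $(1-\lambda)R(B)\leq\ell(B)-\ell(B')\leq2\eta$. Thus $D(B,\lambda B)\leq2\eta$ and
\[
\|c(B)-c(\lambda B)\|=(1-\lambda)\|c(B)\|\leq2\rho\eta\leq4\eta.
\]
Finally, $\ell(\lambda B)=\ell(B')$ and $D(\lambda B,B')\leq3\eta$, so $\|c(\lambda B)-c(B')\|\leq3L\eta$.
\end{proof}

Following \cite{Gokcesu}, we estimate the radius from the arithmetic mean $\bar b$ of the points.

\begin{lemma}\label{lem:lsecenter}
Let $c(B)$ be the smoothed minimizer $x_s$ for $f_i(x)=\|x-b_i\|^2$ and $s=2\log n/(\eps f_B(\bar b))$, or the common point if all $b_i$ coincide. Then $c$ is a $(1+\eps)$-center of velocity at most $10\sqrt{\log n/\eps}$.
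\end{lemma}
\begin{proof}
The function $\ell(B)=\sqrt{f_B(\bar b)}$ satisfies the conditions of Lemma~\ref{lem:scale} for $D_\infty$, and $c$ commutes with translations and dilations. The optimality gap is at most $\eps\ell^2/2\leq2\eps R^2$, so $c$ is a $(1+\eps)$-center.

Let $\ell(B)=\ell(B')=1$ and $\eta=D_\infty(B,B')$. We move the points linearly from $B$ to $B'$ with $s=2\log n/\eps$ held fixed. By convexity, the radius stays at most $1$. At each time, stationarity gives $x_s=\E_p[b_i]$, so
\[
\E_p\|b_i-x_s\|^2\leq\E_p\|b_i-x^*\|^2\leq1.
\]
Since $\dot f_i=2\ip{b_i-x}{\dot b_i}$ and $\nabla\dot f_i=-2\dot b_i$, Lemma~\ref{lem:motion} applies with $\alpha=2$ and $a_0=a_1=2\eta$. We may therefore take $L=1+\sqrt{\log n/\eps}$ in Lemma~\ref{lem:scale}. The result follows because $\log n/\eps\geq1$.
\end{proof}

\begin{lemma}\label{lem:level}
The sets $K(B)\define\{x:\sqrt{f_B(x)}\leq(1+\eps)R(B)\}$ satisfy
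\[
D_H(K(B),K(B'))\leq\sqrt{27/\eps}\;D_H(B,B').
\]
Consequently, $\St(K(B))$ is a $(1+\eps)$-center that is $\sqrt{27d/\eps}$-Lipschitz for $D_H$.
\end{lemma}
\begin{proof}
Let $\eta=D_H(B,B')$, $R'=R(B')$ and $x\in K(B)\setminus K(B')$. Then $\sqrt{f_{B'}(x)}=(1+\eps)R'+\Delta$ with $0<\Delta\leq3\eta$. As $\sqrt{f_{B'}}$ is convex, moving the fraction $\Delta/(\eps R'+\Delta)$ of the way to $x^*(B')$ brings $x$ into $K(B')$. By \eqref{eq:growth}, the length of this move is at most
\[
\Delta\sqrt{\frac{(2+\eps)R'+\Delta}{\eps R'+\Delta}}\leq3\eta\sqrt{\frac3\eps}.
\]
Symmetry and Lemma~\ref{lem:steiner} complete the proof.
\end{proof}

\subsection{Velocity Lower Bound}
We now realize the hypercube construction by moving points along fixed lines through the origin. Put
\[
k\define\min\{d-1,\lfloor\log_2(n-1)\rfloor\},
\]
so that $k\geq1$ and $k\geq m/2$.

\begin{lemma}\label{lem:pair}
Let $c$ be a $(1+\eps)$-center, let $1\leq j\leq k$ be an integer and let $0<r\leq1$. Put $\mu=r-\rho$ if $r<1$, and $\mu=1-\eps$ if $r=1$. There are tuples $B,B'$ of radius $1$ with
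\[
D_\infty(B,B')=\frac{4r^2}{j},\qquad\|c(B)-c(B')\|\geq\frac{2\mu}{\sqrt j}.
\]
\end{lemma}
\begin{proof}
For $u\in Q_j$, let $w_u=(ru,\sqrt{1-r^2})$, a unit vector in $\RR^{j+1}\subseteq\RR^d$. Let $B^u$ consist of $n-2^j\geq1$ copies of the origin and the points
\[
b^u_v=2\ip{w_u}{w_v}\,w_v,\qquad v\in Q_j.
\]
All of these points are at distance $1$ from $w_u$, and they include the antipodal pair $0$ and $b^u_u=2w_u$. Hence $R(B^u)=1$ and $x^*(B^u)=w_u$. Since $\ip{w_u}{w_v}=r^2\ip uv+1-r^2$, equation \eqref{eq:flip} gives $D_\infty(B^u,B^{u'})=4r^2/j$ for neighbors $u,u'$.

Let $y(u)$ consist of the first $j$ coordinates of $c(B^u)$. From $\|c(B^u)-w_u\|\leq\rho$, we get $\ip{y(u)}{u}\geq r-\rho$. If $r=1$, the inequality $\|c(B^u)-2w_u\|\leq1+\eps$ gives the stronger bound $\ip{y(u)}{u}\geq1-\eps$. Lemma~\ref{lem:cube} now provides the pair.
\end{proof}

\subsection{Velocity Result}
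\begin{theorem}\label{thm:sphere}
For all $n\geq3$, $d\geq2$ and $0<\eps\leq1$, with $m=\min\{d,\log n\}$,
\[
\max\left\{1,\ \frac{1-\eps}{20}\sqrt{\frac m\eps}\right\}\ \leq\ V(n,d,\eps)\ \leq\ 1+29(1-\eps)\sqrt{\frac m\eps}.
\]
\end{theorem}
\begin{proof}
Translating $n$ coincident points shows that $V\geq1$. Next, we apply Lemma~\ref{lem:pair} with $j=k$. If $\rho\leq1/2$, we take $r=2\rho$, so that $\mu\geq\rho$ and
\[
V\geq\frac{\sqrt k}{8\rho}\geq\frac1{14}\sqrt{\frac k\eps}.
\]
If $\rho>1/2$, then $\eps>1/12$, and $r=1$ gives
\[
V\geq\frac{(1-\eps)\sqrt k}{2}\geq\frac{1-\eps}{7}\sqrt{\frac k\eps}.
\]
The lower bound follows from $k\geq m/2$.

Lemmas~\ref{lem:lsecenter} and~\ref{lem:level} give a $(1+\eps)$-center of velocity at most $10\sqrt{m/\eps}$, which suffices for $\eps\leq1/2$. For $\eps>1/2$, we take such a $3/2$-center $c$, put $\theta=2(1-\eps)$, and use $(1-\theta)b_1+\theta c(B)$. By the convexity of $\sqrt{f_B}$, its approximation factor is at most $2(1-\theta)+3\theta/2=1+\eps$. Its velocity is at most $1+10\theta\sqrt{2m}\leq1+29(1-\eps)\sqrt{m/\eps}$.
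\end{proof}

Randomization does not avoid the lower bound. If a random center has expected approximation factor $1+\eps$ and is Lipschitz in expected distance, then its mean is a $(1+\eps)$-center with the same Lipschitz bound. Memory, as allowed in \cite{Bereg}, does avoid it. By Lemma~\ref{lem:level}, a facility that projects its previous position onto $K(B)$ after each update moves by at most $\sqrt{27/\eps}$ times the size of the update. For small $\eps$, the factor $\sqrt m$ is thus the price of giving the same answer whenever the input is the same.

\subsubsection{Computational Cost of the Stable Center}
The center of Lemma~\ref{lem:lsecenter} is the limit of the accelerated iteration used in \cite{Gokcesu}. Approaching it closely changes the running time only by a logarithmic factor.

\begin{corollary}
For $0<\zeta<1$ and $\kappa=1+4\log n/\eps$, the center of Lemma~\ref{lem:lsecenter} can be computed to within distance $\zeta R(B)$ with $O(nd\sqrt\kappa\log(\kappa/\zeta))$ arithmetic operations and exponentiations.
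\end{corollary}
\begin{proof}
By \eqref{eq:lse}, $\nabla^2g_s=2I+4s\Cov_p(b_i)$. Since $\Cov_p(b_i)\preceq R^2I$, this Hessian lies between $2I$ and $2\kappa I$ everywhere. For such a function, $t$ steps of Nesterov's method started at $\bar b$ leave a gap of at most $(1+\kappa)\|\bar b-x_s\|^2e^{-t/\sqrt\kappa}$ \cite[Theorem 3.18]{Bubeck}. This gap bounds the squared distance to $x_s$. Both $\bar b$ and $x_s$ lie in the convex hull of the points, so $\|\bar b-x_s\|\leq2R$. Each step costs $O(nd)$.
\end{proof}

\subsubsection{Perturbations of a Given Size}
Let $\omega(\eta)$ be the infimum, over all $(1+\eps)$-centers $c$, of
\[
\sup\big\{\|c(B)-c(B')\|:\ R(B)\leq1,\ R(B')\leq1,\ D_\infty(B,B')\leq\eta\big\}.
\]
The next result shows that approximation improves on the worst-case stability of the exact center only for perturbations below the order $\eps/m$.

\begin{corollary}
For $\eps\leq1/2$ and $0<\eta\leq1$, we have $\omega(\eta)\in\Theta\big(\min\{\eta\sqrt{m/\eps},\sqrt\eta\}\big)$.
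\end{corollary}
\begin{proof}
Theorem~\ref{thm:sphere} gives the first upper bound. The second is the classical bound for the exact center: from $\sqrt{f_B(x^*(B'))}\leq R(B)+2\eta$ and \eqref{eq:growth}, we get $\|x^*(B)-x^*(B')\|^2\leq8\eta$.

For the lower bound, let $r_0=\min\{1,2\rho\}$ and $\eta_0=4r_0^2/k$. For $r_0\leq r\leq1$, we have $\mu\geq r/2$ in Lemma~\ref{lem:pair}. It therefore gives tuples at distance $\eta'=4r^2/j$ whose centers are at least $\sqrt{\eta'}/2$ apart.

If $\eta\geq4r_0^2$, we take $j=1$ and $r=\sqrt\eta/2$. If $\eta_0\leq\eta<4r_0^2$, we take $r=r_0$ and $j=\lceil4r_0^2/\eta\rceil\leq k$. In both cases $\eta/2\leq\eta'\leq\eta$, so $\omega(\eta)\geq\sqrt{\eta/8}$.

If $\eta<\eta_0$, we take $r=r_0$ and $j=k$, and divide the segment between the two tuples into $\lceil\eta_0/\eta\rceil\leq2\eta_0/\eta$ equal steps. The radius stays at most $1$. In some step, the center moves by at least $\eta/(4\sqrt{\eta_0})\geq\eta\sqrt k/(16\rho)$.
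\end{proof}

\subsubsection{The Leading Constant}
To avoid the loss in Lemma~\ref{lem:scale}, we can apply LogSumExp to the logarithms of the distances. This amounts to minimizing a sum of powers and needs no estimate of the radius.

\begin{theorem}\label{thm:constant}
As $n\to\infty$ and $\eps\to0$ with $d\geq\log_2n$,
\[
\big(0.254-o(1)\big)\sqrt{\frac{\log n}{\eps}}\ \leq\ V(n,d,\eps)\ \leq\ \big(0.5+o(1)\big)\sqrt{\frac{\log n}{\eps}}.
\]
The upper bound holds for the minimizer of $\sum_i\|x-b_i\|^q$ with $q=\log n/\log(1+\eps)$.
\end{theorem}
\begin{proof}
We may assume $q>2$. The minimizer $x$ is unique and satisfies $f_B(x)^{q/2}\leq nR^q$, so it is a $(1+\eps)$-center. Let the points move linearly with $\|\dot b_i\|\leq\eta$. If they coincide at all times, then $x$ moves with them. Otherwise, they all coincide at one time at most, and $x$ is continuous there by its approximation guarantee. At all other times, the Hessian is positive definite and $x$ is continuously differentiable. With $z_i=x-b_i$, differentiating the stationarity condition gives
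\[
\sum_{i:z_i\neq0}\|z_i\|^{q-2}M_i(\dot x-\dot b_i)=0,\qquad M_i=I+(q-2)\frac{z_iz_i^T}{\|z_i\|^2}.
\]
The eigenvalues of $M_i$ are $1$ and $q-1$, so $M_i^2+(q-1)I=qM_i$. This gives the Kantorovich-type inequality
\[
2\sqrt{q-1}\,\|M_i\dot x\|\,\|\dot x\|\leq\|M_i\dot x\|^2+(q-1)\|\dot x\|^2=q\ip{\dot x}{M_i\dot x}.
\]
If $\dot x\neq0$, then $S=\sum_i\|z_i\|^{q-2}\ip{\dot x}{M_i\dot x}$ is positive, and
\[
S=\sum_i\|z_i\|^{q-2}\ip{M_i\dot x}{\dot b_i}\leq\frac{\eta q}{2\sqrt{q-1}\,\|\dot x\|}\,S.
\]
The velocity is thus at most $q/(2\sqrt{q-1})$, which proves the upper bound.

For the lower bound, let $j=\lfloor\log_2n\rfloor-1\geq1$ and $\rho<4/13$. For $u\in Q_j$, let $B^u$ consist of the following $2^{j+1}$ points of $\RR^{j+1}$, with one label repeated if needed:
\[
\big(2\rho v,\ \pm a^u_v\big),\qquad a^u_v=\sqrt{1-\rho^2\|2v-\tfrac54u\|^2},\qquad v\in Q_j.
\]
They are at distance $1$ from $(\frac54\rho u,0)$, so $R(B^u)\leq1$. Let $y(u)$ consist of the first $j$ coordinates of a $(1+\eps)$-center at $B^u$. Averaging the squared distances from that center to the two points with $v=u$ gives
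\[
\|y(u)-2\rho u\|^2+1-\tfrac9{16}\rho^2\leq1+\rho^2,\qquad\text{so}\qquad\ip{y(u)}{u}\geq\tfrac34\rho.
\]
Between neighbors, $(a^u_v)^2$ changes by $10\rho^2/j$, and $a^u_v\geq a\define\sqrt{1-(13\rho/4)^2}$ always. Hence $D_\infty(B^u,B^{u'})\leq5\rho^2/(aj)$. Lemma~\ref{lem:cube} gives $V\geq0.3\,a\sqrt j/\rho$. The bound follows from $a\to1$, $\rho\sim\sqrt{2\eps}$ and $j\sim\log n/\log2$.
\end{proof}

\section{Stable $(1+\eps)$-Approximation for Unlabeled Points}\label{sec:sets}
The minimal bounding sphere depends only on the set of points, so it is natural to ask the same of its approximation. We define $V_H(n,d,\eps)$ as we defined $V$, but for maps on nonempty sets of at most $n$ points with the distance $D_H$. Since $D_H\leq D_\infty$, we have $V\leq V_H$.

The LogSumExp minimizer is not even continuous for $D_H$, because it counts nearby points separately. On a line, $\{0,\theta,1\}$ tends to $\{0,1\}$ as $\theta\to0$, but for fixed $s$ its minimizer tends to a point below $1/2$. We modify the smoothing to remove this effect.

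\subsection{Gaussian Smoothing of the Max Operator}
Put $\tau=\sqrt{2s}$. Since $\E\,e^{\tau\ip{\xi}{b-x}}=e^{s\|b-x\|^2}$, the substitute function for the bounding sphere is
\[
g_s(x)=\frac1s\log\E\sum_{b\in B}e^{\tau\ip{\xi}{b-x}}.
\]
We replace the sum inside the expectation by a maximum:
\[
G_s(x)\define\frac1s\log\E\max_{b\in B}e^{\tau\ip{\xi}{b-x}}=\frac1s\log\E\,e^{\tau(H_B(\xi)-\ip{\xi}{x})}.
\]
A similar expected maximum appears in Vitale's representation of the Wills functional \cite{Vitale}. The role of the probability vector $p$ is now played by the probability measure $\nu$ whose density with respect to the law of $\xi$ is
\[
\psi(\xi)\define e^{\tau(H_B(\xi)-\ip{\xi}{x})-sG_s(x)}.
\]
The exponents grow at most linearly in $\xi$, which justifies the differentiations under the expectation below.

\begin{lemma}\label{lem:gauss}
For every nonempty finite set $B$,
\[
f_B\leq G_s\leq f_B+\frac{\log|B|}{s},\qquad
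\nabla G_s=-\frac2\tau\E_\nu[\xi],\qquad
\nabla^2G_s=2\Cov_\nu(\xi)\succeq2I.
\]
\end{lemma}
\begin{proof}
The maximum is at least each of its terms and at most their sum, which gives the two bounds. The formulas for the gradient and the Hessian follow by differentiation. Completing the square in the Gaussian density gives
\[
G_s(x)=\|x\|^2+\frac1s\log\E\,e^{\tau H_B(\xi-\tau x)}.
\]
The last term is convex in $x$, by the convexity of $H_B$ and H\"older's inequality. Hence $\nabla^2G_s\succeq2I$.
\end{proof}

As $s\to0$, we have $\nabla G_s(x)\to2(x-\St(\conv B))$. The minimizer of $G_s$ thus runs from the Steiner point to $x^*(B)$ as $s$ increases, just as the minimizer of $g_s$ runs from the arithmetic mean to $x^*(B)$.

\begin{lemma}\label{lem:gausscenter}
For a set $B$ of at most $n$ points, let $c(B)$ minimize $G_s$ with $s=\log n/(2\eps R(B)^2)$, and let $c(\{b\})=b$. Then $c$ is a $(1+\eps)$-center that is $22\sqrt{\log n/\eps}$-Lipschitz for $D_H$.
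\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gauss}, $f_B(c(B))\leq(1+2\eps)R(B)^2$, so $c$ is a $(1+\eps)$-center. It commutes with translations and dilations. By Lemma~\ref{lem:scale} with $\ell=R$, it suffices to prove
\[
\|c(B)-c(B')\|\leq6\eta\sqrt{\log n/\eps}
\]
when $R(B)=R(B')=1$ and $\eta=D_H(B,B')>0$.

We fix $s=\log n/(2\eps)$ and consider the Minkowski combinations $B_t=(1-t)B+tB'$ for $0\leq t\leq1$. Each has at most $n^2$ points and radius at most $1$. Its support function is $H_B+t\Delta$, where $\Delta=H_{B'}-H_B$. The function $G_s$ of $B_t$ is therefore smooth in $(x,t)$, and by Lemma~\ref{lem:gauss} its minimizer $x(t)$ is continuously differentiable. In what follows, $\nu$ and $\psi$ refer to $B_t$ and $x(t)$.

Put $Z=\ip{\xi}{\dot x}$. Differentiating the identity $\E_\nu[\xi]=0$ in $t$ gives $\Cov_\nu(\xi,\Delta-Z)=0$, and so $\Var_\nu(Z)=\Cov_\nu(Z,\Delta)$. Using $\Cov_\nu(\xi)\succeq I$ and the Cauchy--Schwarz inequality,
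\begin{equation}\label{eq:variance}
\|\dot x\|^2\leq\Var_\nu(Z)\leq\E_\nu[\Delta^2].
\end{equation}

Next, we bound $\Delta$ under the original Gaussian law. We match every point of $B$ to a nearest point of $B'$, and every point of $B'$ to a nearest point of $B$. The differences, divided by $\eta$, are at most $2n$ vectors $e_j$ of norm at most $1$. Comparing a point that attains either support function with its match shows that
\[
|\Delta(\xi)|\leq\eta M(\xi),\qquad M(\xi)=\max_j|\ip{\xi}{e_j}|.
\]
Each $\ip{\xi}{e_j}$ is a centered Gaussian of variance at most $1$, so
\begin{equation}\label{eq:tail}
\E\,e^{M^2/4}\leq2\sqrt2\,n\leq n^2.
\end{equation}

To transfer this estimate to $\nu$, we bound the second moment of $\psi$. Let $F=f_{B_t}(x(t))$. Lemma~\ref{lem:gauss} and the minimality of $x(t)$ give $F\leq G_s(x(t))\leq1+2\log n/s$. Consequently,
\begin{equation}\label{eq:density}
\E[\psi^2]\leq e^{-2sF}\sum_{b\in B_t}\E\,e^{2\tau\ip{\xi}{b-x(t)}}\leq n^2e^{2sF}\leq n^6e^{2s}.
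\end{equation}
By Jensen's inequality, the Cauchy--Schwarz inequality, \eqref{eq:tail} and \eqref{eq:density},
\[
e^{\E_\nu[M^2]/8}\leq\E\big[\psi\,e^{M^2/8}\big]\leq\Big(\E[\psi^2]\;\E\,e^{M^2/4}\Big)^{1/2}\leq n^4e^s.
\]
Thus $\E_\nu[M^2]\leq8s+32\log n\leq36\log n/\eps$. By \eqref{eq:variance}, $\|\dot x\|\leq6\eta\sqrt{\log n/\eps}$, and integrating over $t$ completes the proof.
\end{proof}

\subsection{Velocity Result for the Hausdorff Distance}
Removing the labels therefore costs only a constant factor.

\begin{theorem}\label{thm:sets}
For all $n\geq3$, $d\geq2$ and $0<\eps\leq1/2$,
\[
\frac1{40}\sqrt{\frac{\min\{d,\log n\}}{\eps}}\ \leq\ V(n,d,\eps)\ \leq\ V_H(n,d,\eps)\ \leq\ 22\sqrt{\frac{\min\{d,\log n\}}{\eps}}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:sphere}, since $1-\eps\geq1/2$. For the upper bound, we use Lemma~\ref{lem:level} if $d\leq\log n$, and Lemma~\ref{lem:gausscenter} otherwise.
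\end{proof}

\end{document}
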